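# How many components of a Gaussian location mixture can be detected from a sublinear sample?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n=d^{1-\delta}$ points from a Gaussian location mixture on $\mathbb R^d$ with identity covariance. The means lie in a fixed ball around a known origin, and their orientation is unknown. Letting $d\to\infty$ and then $\delta\to0$, we show that the largest detectable number of components is $\omega^{(1+o(1))/\delta}$, where $\omega=2.9557\ldots$ is Otter's growth constant for trees. Under a random orientation, every such mixture is indistinguishable from one with at most $2\omega^{1/\delta}$ components. Conversely, the number of components and the weights can be estimated consistently for almost every mixture with at most $\omega^{(1-o(1))/\delta}$ components. For the Gram matrix of the means, the corresponding threshold is $\omega^{(1+o(1))/(2\delta)}$. The results also hold when the mixture contaminates a known fraction $\varepsilon$ of a standard Gaussian sample, with $n\varepsilon^2$ in place of $n$.

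## 1. Introduction

We observe independent vectors $X_1,\dots,X_n\in\mathbb R^d$ with density
$$
f_G=(1-\varepsilon)\phi_d+\varepsilon\int\phi_d(\cdot-\theta)\,dG(\theta).
$$
Here $\phi_d$ is the standard Gaussian density and $\varepsilon\in(0,1]$ is known. The unknown $G$ belongs to the set $\mathcal G[M]$ of probability measures on $\{\|\theta\|\le M\}$. Taking $\varepsilon=1$ gives an ordinary location mixture, and a small $\varepsilon$ describes a rare contamination. The sample size will enter through
$$
N=n\varepsilon^2 .
$$
We want to test
$$
H_0:\ G\text{ has at most }k\text{ atoms}\qquad\text{against}\qquad H_1:\ \text{it has a larger support},\tag{1}
$$
and, when $G$ is finitely supported, to estimate its weights and the relative positions of its atoms.

For two components on the line, detection was studied by Ingster (1997) and Donoho and Jin (2004), and estimation by Cai, Jin and Low (2007). Gadat et al. (2020) treat estimation in fixed dimension. Laurent, Marteau and Maugis-Rabusseau (2015) determined the effect of the dimension on detection: a bounded shift $\mu$ is detectable when $\varepsilon\|\mu\|\gtrsim d^{1/4}/\sqrt n$, and not below this order. For a shift of fixed length this means $N\asymp\sqrt d$, far fewer than the $N\asymp d$ needed to estimate its direction.

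This leaves open what can be learned between $\sqrt d$ and $d$. Worst-case results for the mixing distribution (Doss et al., 2023) or for the number of components (Gassiat and Naulet, 2026) do not address that range. Indeed, a centered two-component mixture with bounded means cannot be told from a single Gaussian when $n=o(d)$ (Verzelen and Arias-Castro, 2017). We show that almost every mixture behaves differently, and we find how many components can be seen with $N=d^{1-\delta}$.

The closest precedents concern other models. Kong and Valiant (2018) use statistics indexed by paths to estimate the explained variance in a regression from a sublinear sample. Rush et al. (2022) and Skeja et al. (2026) study the counting of communities through moments indexed by graphs, with lower bounds for low-degree polynomial tests. Our lower bounds apply to all tests. Generic mixtures with many components have also been learned by tensor methods (Anderson et al., 2014), but from more than $d$ observations.

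The *shape* of $G=\sum_{a\le k}w_a\delta_{\mu_a}$ is the pair $(w,\Gamma)$, where $\Gamma_{ab}=\langle\mu_a,\mu_b\rangle$. It determines $G$ up to an orthogonal transformation, which we call the orientation. Let $\mathcal S_k$ be the compact set of pairs in which $w$ is a probability vector and $\Gamma$ is positive semidefinite with $\Gamma_{aa}\le M^2$. "Almost every" refers to Lebesgue measure on $\mathcal S_k$. An estimator is *consistent at a shape* if it converges in probability as $d\to\infty$, up to relabelling and uniformly over orientations. We write $\bar{\mathbb P}_G$ for the law of the sample when the orientation of $G$ is drawn once from Haar measure. Finally, $\omega=2.9557\ldots$ is the exponential growth rate of the number of unlabelled trees (Otter, 1948).

**Theorem 1.** *Fix $M>0$ and $\delta\in(0,1)$. Let $d\to\infty$, with $n$ and $\varepsilon$ depending arbitrarily on $d$.*

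*(i) Suppose that $N\le d^{1-\delta}$. To every $G\in\mathcal G[M]$ one can associate $G'\in\mathcal G[M]$ with at most $2\omega^{1/\delta}$ atoms so that*
$$
\sup_{G\in\mathcal G[M]}\mathrm{TV}(\bar{\mathbb P}_G,\bar{\mathbb P}_{G'})\to0 .
$$
*Hence, for $k\ge2\omega^{1/\delta}$, every level-$\alpha$ test $\Psi$ for (1) satisfies $\sup_G\bar{\mathbb P}_G(\Psi=1)\le\alpha+o(1)$.*

*(ii) For every $\eta\in(0,1)$ there is $\delta_0(\eta)>0$ with the following property. If $\delta\le\delta_0(\eta)$ and $N\ge d^{1-\delta}$, there is an estimator $(\hat k,\hat w,\hat\Gamma)$, which does not use $k$, such that:*

- *for $k\le\omega^{(1-\eta)/\delta}$, the pair $(\hat k,\hat w)$ is consistent at almost every shape in $\mathcal S_k$;*
- *for $k\le\omega^{(1-\eta)/(2\delta)}$, so is $(\hat k,\hat w,\hat\Gamma)$.*

*(iii) If $N\le d^{1-\delta}$ and $k\ge2\omega^{1/(2\delta)}$ is fixed, every estimator of $\Gamma$ is inconsistent at almost every shape in $\mathcal S_k$.*

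In (i), $G$ may be continuous, may depend on $d$, and may span $\mathbb R^d$. For almost every mixture with a large fixed number $k$ of components, the theorem gives the critical values
$$
N=d^{\,1-\frac{\ln\omega+o(1)}{\ln k}}\ \ \text{(number of components and weights)},\qquad
N=d^{\,1-\frac{\ln\omega+o(1)}{2\ln k}}\ \ \text{(Gram matrix)},
$$
where $o(1)$ refers to $k\to\infty$. In particular, the weights can be learned from polynomially fewer observations than the geometry.

Sections 2 and 3 state the lower and upper bounds and deduce Theorem 1. Section 4 discusses their scope. The proofs are in Sections 5 and 6, and Appendix A states three published results that we use.

Throughout, $\gamma$ is the standard Gaussian measure, $\mathrm{TV}$ is the total variation distance, and $\mathrm{KL}$ is the Kullback–Leibler divergence. Trees are taken up to isomorphism. Let $a_s$ be the number of rooted trees with $s$ vertices, let $A_s=a_1+\dots+a_s$, and let $u_v$ be the number of unrooted trees with $2$ to $v$ vertices. By Lemma 7,
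$$
1+u_v\le A_v\le\omega^v.\tag{2}
$$

## 2. Lower bounds

### 2.1. Tree moments and indistinguishable mixtures

For a tree $T$, define the *tree moment*
$$
t_T(G)=\int\prod_{\{a,b\}\text{ edge of }T}\langle\theta_a,\theta_b\rangle\ \prod_{a\text{ vertex of }T}dG(\theta_a).
$$
It is the homomorphism density of $T$ in the kernel $\langle\theta,\theta'\rangle$ (Lovász, 2012), and it does not depend on the orientation. Let $\mathbf t_v(G)\in\mathbb R^{u_v}$ list the moments of the trees with $2$ to $v$ vertices.

**Theorem 2.** *Let $v\ge1$, $\delta\in(0,1)$ and $N\le d^{1-\delta}$. If $G,G'\in\mathcal G[M]$ satisfy $\mathbf t_v(G)=\mathbf t_v(G')$, then*
$$
\mathrm{TV}(\bar{\mathbb P}_G,\bar{\mathbb P}_{G'})^2\le C(M,\delta,v)\Big(\frac{N^{v+1}}{d^{v}}+d^{-\delta/2}\Big).
$$

When $N\gg\sqrt d$, both laws are typically almost singular with respect to pure noise, so they cannot be compared through it. We compare instead the conditional laws of a new observation given the previous ones. To the required accuracy, these depend on $G$ only through its tree moments.

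### 2.2. Lower bound for the number of components

The next result is a cubature theorem whose number of nodes does not depend on the dimension.

**Theorem 3.** *For every $G\in\mathcal G[M]$ and $v\ge1$, there is $G'\in\mathcal G[M]$ with at most $2\omega^v$ atoms such that $\mathbf t_v(G')=\mathbf t_v(G)$.*

Take $v=\lfloor1/\delta\rfloor$. Then $N^{v+1}/d^v\le d^{1-\delta(v+1)}\to0$, so Theorems 2 and 3 give Theorem 1(i).

### 2.3. Lower bound for the Gram matrix

**Theorem 4.** *Fix $k,v\ge1$ and suppose that $N=o(d^{1-1/(v+1)})$. If $u_v<k(k+1)/2$, every estimator of $\Gamma$ is inconsistent at almost every shape in $\mathcal S_k$. If $u_v<k(k+1)/2+k-1$, the same holds for every estimator of $(w,\Gamma)$.*

With $v=\lfloor1/\delta\rfloor$ and (2), this gives Theorem 1(iii).

## 3. Upper bounds

### 3.1. Estimation of the tree moments

Let $T$ have vertices $1,\dots,v$, with $2\le v\le n$. With independent $W_a\sim\gamma$, set
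$$
H_T(x_1,\dots,x_v)=\mathbb E\prod_{\{a,b\}\text{ edge of }T}(x_a+\mathrm iW_a)^\top(x_b+\mathrm iW_b),
$$
$$
\hat t_T=\frac{(n-v)!}{\varepsilon^v\,n!}\sum_{i_1,\dots,i_v\text{ distinct}}H_T(X_{i_1},\dots,X_{i_v}).
$$
Hermite polynomials indexed by graphs, such as $H_T$, are a usual tool in low-degree analysis; see for instance Carpentier and Verzelen (2026).

**Theorem 5.** *For every $G\in\mathcal G[M]$, the estimator $\hat t_T$ is unbiased for $t_T(G)$, and*
$$
\operatorname{Var}(\hat t_T)\le C(M,v)\Big(\frac1N+\frac{d^{v-1}}{N^v}\Big).
$$

Thus trees with $v$ vertices become visible at $N\asymp d^{1-1/v}$.

**Corollary 1.** *Let $\mathcal A,\mathcal B$ be fixed nonempty closed subsets of $\mathcal S_k$. Suppose that $\mathbf t_v(\mathcal A)$ and $\mathbf t_v(\mathcal B)$ are disjoint for some $v$, and take the least such $v$. Let $\alpha,\beta>0$ with $\alpha+\beta<1$. There are constants $C_-,C_+>0$ such that, for large $d$ and unknown orientation, a test of $\mathcal A$ against $\mathcal B$ with errors at most $\alpha$ and $\beta$ exists if $N\ge C_+d^{1-1/v}$ and does not exist if $N\le C_-d^{1-1/v}$.*

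For the first claim, choose whichever of the two compact sets of moments is nearer to $\hat{\mathbf t}_v$ and use Chebyshev's inequality. For the second, apply Theorem 2 with $\delta=1/v$ to two shapes that share $\mathbf t_{v-1}$. Testing $\delta_0$ against $\delta_\mu$ has $v=2$, which recovers the rate of Laurent et al. (2015) for a shift of fixed length.

### 3.2. Identification from small trees

We say that $\mathbf t_v$ *determines* a feature of a shape in $\mathcal S_k$ if all shapes in $\mathcal S_k$ with the same $\mathbf t_v$ share that feature, up to relabelling.

**Theorem 6.** *(a) If $A_s\ge k$, then $\mathbf t_{2s}$ determines almost every shape in $\mathcal S_k$.*

*(b) There are integers $v(k)$, with $v(k)\le(1+o(1))\ln k/\ln\omega$ as $k\to\infty$, such that $\mathbf t_{v(k)}$ determines the weights of almost every shape in $\mathcal S_k$.*

### 3.3. A minimum distance procedure

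Let $v$ be the largest integer smaller than $1/\delta$. Define $\hat k$ as the least $k'\le d$ such that $\hat{\mathbf t}_v$ lies within $1/\ln d$ of $\mathbf t_v(\mathcal S_{k'})$, and put $\hat k=1$ if there is none. Let $(\hat w,\hat\Gamma)\in\mathcal S_{\hat k}$ be a shape whose moments are nearest to $\hat{\mathbf t}_v$.

If $N\ge d^{1-\delta}$, the error of $\hat{\mathbf t}_v$ is polynomially small in $d$ by Theorem 5. Suppose that the true shape has $k$ positive weights and that $\mathbf t_v$ determines them. Its moments then lie outside the compact set $\mathbf t_v(\mathcal S_{k-1})$, so $\hat k=k$ with probability tending to one. By compactness of $\mathcal S_k$, the estimator $\hat w$ is consistent. Likewise, $(\hat w,\hat\Gamma)$ is consistent if $\mathbf t_v$ determines the shape.

By Theorem 6 and Lemma 7, for almost every shape it suffices that
$$
v\ge(1+\eta/2)\frac{\ln k}{\ln\omega}+C_\eta\quad\text{for the weights},\qquad
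v\ge(2+\eta)\frac{\ln k}{\ln\omega}+C_\eta\quad\text{for the shape}.
$$
Since $v\ge1/\delta-1$, this proves Theorem 1(ii).

For several small $k$, Theorems 4 and 6(a) match exactly. We have $(A_1,A_2,A_3,A_4)=(1,2,4,8)$ and $(u_1,u_3,u_5,u_7)=(0,2,7,24)$. With $k$ known, almost every shape can therefore be estimated consistently if $N\gg N_k$, and almost none can if $N\ll N_k$, where:

| $k$ | 1 | 2 | 3, 4 | 6, 7, 8 |
|---|---|---|---|---|
| $N_k$ | $d^{1/2}$ | $d^{3/4}$ | $d^{5/6}$ | $d^{7/8}$ |

## 4. Discussion

The detection threshold $\sqrt d$ is the first term of the sequence $d^{1/2},d^{2/3},d^{3/4},\dots$, and each term makes the trees with one more vertex visible. The second test of Laurent et al. (2015) projects the data on an estimated mean direction. The moments of the projection on the true mean are the moments of stars, and there is only one star of each size. The exponential number of components in Theorem 1 comes from using the other trees as well.

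The words "almost every" cannot be removed from the upper bounds. If $G$ is centered, all its tree moments vanish, because every tree with an edge has a leaf. Theorem 2 then makes $G$ indistinguishable from $\delta_0$ for $N\le d^{1-\delta}$. For the same reason, it matters that the origin is known, as it is in a contamination model.

Our upper bounds keep $k$ and the shape fixed as $d\to\infty$, and we do not control how the constants depend on them. The exact exponent for each $k$, the case of growing $k$, and the case of unknown covariance remain open here.

## 5. Proof of Theorems 2, 3 and 4

For a function $f$ of $\theta$, write
$$
\mathsf Ef=\int f\,dG,\qquad \mathsf Kf(\theta)=\int\langle\theta,\theta'\rangle f(\theta')\,dG(\theta').
$$
For a rooted tree $\rho$, define $\varphi_\rho=\prod_\sigma\mathsf K\varphi_\sigma$, where $\sigma$ runs over the subtrees rooted at the children of the root. The one-vertex tree has $\varphi=1$ and moment $1$. Then
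$$
\varphi_\rho\varphi_\sigma=\varphi_{\rho\vee\sigma},\qquad \mathsf K\varphi_\rho=\varphi_{\rho^+},\qquad \mathsf E\varphi_\rho=t_\rho(G).\tag{3}
$$
Here $\rho\vee\sigma$ is obtained by merging the roots, $\rho^+$ by attaching a new root above the old one, and $t_\rho$ ignores the root.

### 5.1. Proof of Theorem 2

The proof uses the cavity method (Talagrand, 2011). Expansions of message-passing equations over trees appear in Bayati, Lelarge and Montanari (2015). Here we need such an expansion for the true posterior, with errors small enough to be summed over the sample.

We may assume that $d$ is large. We may also assume that $N\ge1$, since adding observations can only increase the distance. Put $\lambda=N/d\in[d^{-1},d^{-\delta}]$ and $G_\varepsilon=(1-\varepsilon)\delta_0+\varepsilon G$.

Let $U$ be a $d\times d$ matrix with independent $\mathcal N(0,1/d)$ entries and rows $U_j$. Let $\mathbb Q_G$ be the law of the matrix
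$$
X_{ij}=\langle U_j,\theta_i\rangle+Z_{ij},\qquad i\le n,\ j\le d,
$$
where $U$, the $\theta_i\sim G_\varepsilon$ and the $Z_{ij}\sim\mathcal N(0,1)$ are independent.

**Conventions.** A *scheme* is a $\sigma$-field $\mathcal F$ generated by:

- the variables $\sqrt{s_j}\langle U_j,\theta_i\rangle+Z_{ij}$ for $(i,j)$ in a set $I\times J$, with fixed $s_j\in[0,1]$;
- some of the $U_j$, which we call *revealed*.

Within a scheme these variables are still written $X_{ij}$, and $D=\operatorname{diag}(\sqrt{s_j}\,\mathbf 1_{j\in J})$.

All bounds below are uniform in $G,n,\varepsilon$, the scheme, the indices, and the deterministic arguments $\theta,\theta'$ in the ball of radius $M$. We use two notations.

- $Y\prec a$ means that for every $p$, $\|Y\|_{L^p}\le C_pa$ for all large $d$.
- For $a\ge1/d$, $Y=\mathcal O(a)$ means that $Y\prec1$ and that for every $\tau>0$, $\|Y\|_{L^2}\le C_\tau d^\tau a$ for all large $d$.

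Both are preserved by averages and conditional expectations. If $W\prec1$ and $Y=\mathcal O(a)$, then $WY=\mathcal O(a)$, as one sees by splitting on $\{|W|\le d^\tau\}$.

Let $\ell_u(x)=\exp(\langle u,x\rangle-\|u\|^2/2)$, and let $x,x'\sim\gamma$ be independent of each other and of everything else. If $u$ is $DU\theta$ or a conditional expectation of it, then $e^{\|u\|^2}\prec1$, and so $\ell_u(x)^{\pm1}\prec1$. By Jensen's inequality, averages of such likelihoods and the inverses of these averages are also $\prec1$. The conditional density of one or two new rows with respect to Gaussian measure is such an average. Hence bounds of either kind remain valid when $x,x'$ are replaced by new rows.

**Lemma 1.** $\mathrm{KL}(\mathbb Q_G\|\bar{\mathbb P}_G)\le Cd^{-\delta/2}$.

*Proof.* Rotate $G$ so that $\Sigma=\int\theta\theta^\top dG$ is diagonal with nonincreasing entries. Then $\Sigma_{jj}\le M^2/j$. Write $U=OV$ by Gram–Schmidt. The matrix $O$ is Haar distributed, and $V$ is upper triangular with independent entries, which are $\mathcal N(0,1/d)$ above the diagonal and satisfy $dV_{jj}^2\sim\chi^2_{d-j+1}$.

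The first $m$ columns of $V-I_d$ thus have operator norm $\prec\sqrt{m/d}$. Summing over dyadic blocks of columns gives
$$
\Delta:=\|(U-O)\Sigma^{1/2}\|_{\rm op}\prec(\ln d)/\sqrt d .
$$
Put $p_U=\int\ell_{U\theta}\,dG_\varepsilon$. Since $\int\ell_u\ell_{u'}d\gamma=e^{\langle u,u'\rangle}$,
$$
\int(p_U-p_O)^2d\gamma=\varepsilon^2\sum_{l\ge1}\frac1{l!}\Big\|\int\big[(U\theta)^{\otimes l}-(O\theta)^{\otimes l}\big]dG\Big\|^2 .
$$
Telescope each difference into $l$ terms. For any tensor-valued $\Xi$, Cauchy–Schwarz applied to each coordinate of $\Xi$ gives
$$
\Big\|\int(U-O)\theta\otimes\Xi(\theta)\,dG\Big\|^2\le\Delta^2\int\|\Xi\|^2dG .
$$
The series is therefore at most $C\Delta^2e^{C\|U\|_{\rm op}^2}$, and the exponential is $\prec1$. Hence $(p_U-p_O)(x)=\varepsilon\,\mathcal O(d^{-1/2})$. As $1/p_O(x)\prec1$, the expected $\chi^2$ divergence for one observation is at most $C\varepsilon^2d^{\delta/2-1}$. Tensorization and convexity of KL finish the proof. $\square$

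Define the finite number
$$
\zeta=\frac1d+\sup_{\mathcal F,\theta}\mathbb E\|\operatorname{Cov}(U\theta\mid\mathcal F)\|_F^2 ,
$$
where $\mathcal F$ ranges over all schemes.

**Lemma 2.** *Let $\mathcal F$ be a scheme and $h(\theta)=\mathbb E[DU\theta\mid\mathcal F]$. Then*
$$
\mathbb E[\ell_{DU\theta}(x)\ell_{DU\theta'}(x')\mid\mathcal F,x,x']=\ell_{h(\theta)}(x)\,\ell_{h(\theta')}(x')+\mathcal O(\sqrt\zeta).
$$

*Proof.* Let $y=(DU\theta,DU\theta')\in\mathbb R^{2d}$, with conditional mean $\bar y$ and conditionally independent copy $y'$. Put $\xi=\langle y-\bar y,y'-\bar y\rangle$. Then $\mathbb E[\xi\mid\mathcal F]=0$, $\mathbb E\xi^2\le4\zeta$ and $e^{|\xi|}\prec1$. If $g$ denotes the left side in the lemma, then
$$
\int\frac{(g-\ell_{\bar y})^2}{\ell_{\bar y}}\,d\gamma=\mathbb E[e^\xi-1-\xi\mid\mathcal F]\le\mathbb E[\xi^2e^{|\xi|}\mid\mathcal F].
$$
Thus $(g-\ell_{\bar y})/\sqrt{\ell_{\bar y}}=\mathcal O(\sqrt\zeta)$. It remains to multiply by $\sqrt{\ell_{\bar y}}\prec1$. $\square$

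**Lemma 3.** *Let $\mathcal F$ be a scheme in which $j\notin J$ and $U_j$ is not revealed. For every $\mathcal F$-measurable unit vector $c\in\mathbb R^I$, we have $\sum_ic_iX_{ij}\prec1$.*

*Proof.* Given $\mathcal F$ and the $\theta_i$, the sum is a centered Gaussian with variance at most $1+M^2Y^2/d$, where $Y=\sum_i|c_i|\mathbf 1_{\theta_i\ne0}$. Given $\mathcal F$ and $U$, the $\theta_i$ are independent, and $\theta_i\ne0$ with probability at most $\varepsilon b_i$, where
$$
b_i=\frac{\int\ell_{DU\theta}(X_i)\,dG}{\int\ell_{DU\theta}(X_i)\,dG_\varepsilon}\prec1 .
$$
The conditional mean of $Y$ is at most $\varepsilon(\sum_ib_i^2)^{1/2}\prec\sqrt N$. By Hoeffding's inequality, the deviation of $Y$ from this mean is $\prec1$. Hence $Y^2\prec N\le d$. $\square$

**Lemma 4.** *We have $\zeta\le C/d$. Moreover, suppose that $j\in J$, $s_j=1$ and $U_j$ is not revealed. Let $\hat\Theta$ be the matrix whose rows are the posterior means of the $\theta_i$, $i\in I$, after column $j$ is removed. Then*
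$$
\sqrt d\,\mathbb E[\langle U_j,\theta\rangle\mid\mathcal F]=\sqrt d\,\big\langle(dI_d+\hat\Theta^\top\hat\Theta)^{-1}\hat\Theta^\top X_{\cdot j},\theta\big\rangle+\mathcal O(d^{-1/2}).\tag{4}
$$

*Proof.* *Step 1: removing two rows.* Consider any scheme $\mathcal F$ in which $U_j$ is revealed, and put $y^j=(\langle U_j,\theta_i\rangle)_{i\in I}$. For $i\ne i'$, apply Bayes' formula and Lemma 2 to the scheme without these two rows. The posterior density of $(\theta_i,\theta_{i'})$ with respect to $G_\varepsilon^{\otimes2}$ equals
$$
f(\theta)f'(\theta')+\mathcal O(\sqrt\zeta),
$$
where $f,f'\prec1$ are probability densities.

The function $\sqrt d\langle U_j,\theta\rangle$ is $\prec1$ and vanishes at $\theta=0$. So the off-diagonal entries of $\operatorname{Cov}(y^j\mid\mathcal F)$ are $\varepsilon^2d^{-1}\mathcal O(\sqrt\zeta)$, and its diagonal entries are $\prec\varepsilon/d$. Summing their squares and using $\zeta\ge1/d$, we get
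$$
\mathbb E\|\operatorname{Cov}(y^j\mid\mathcal F)\|_F^2\le C_\tau d^\tau(\lambda/d+\lambda^2\zeta)\le2C_\tau d^\tau\lambda\zeta.\tag{5}
$$

*Step 2: removing two columns.* Now let $\mathcal F$ be any scheme, and let $j\ne j'$ in $J$ be unrevealed. Let $\mathcal F'$ be the scheme without these columns, and let $\hat\Theta$ contain the posterior means given $\mathcal F'$. The pair $(U_j,U_{j'})$ is independent of $(\mathcal F',(\theta_i)_i)$.

We compare the true model with the linear model in which $y^j$ and $y^{j'}$ are replaced by $\hat\Theta U_j$ and $\hat\Theta U_{j'}$. Apply Lemma 8 to $(\sqrt{s_j}\,y^j,\sqrt{s_{j'}}\,y^{j'})$, conditionally on $(\mathcal F',U_j,U_{j'})$. Each conditioning in that lemma is a scheme in which $U_j$ and $U_{j'}$ are revealed. By (5), the divergence of the true joint law from that of the linear model is at most $C_\tau d^\tau\lambda\zeta$.

Let $\nu$ and $\nu_0$ be the posteriors of $(U_j,U_{j'})$ in the two models. By the chain rule, $\mathbb E\,\mathrm{KL}(\nu\|\nu_0)$ obeys the same bound. Their Hellinger distance $H$ is therefore $\mathcal O(\sqrt{\lambda\zeta})$. For any function $F$,
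$$
|\nu F-\nu_0F|\le H\,(2\nu F^2+2\nu_0F^2)^{1/2}.\tag{6}
$$

Under $\nu_0$, the vectors $U_j$ and $U_{j'}$ are independent Gaussians with covariance at most $I_d/d$. The mean of $U_j$ is
$$
\sqrt{s_j}\,(dI_d+s_j\hat\Theta^\top\hat\Theta)^{-1}\hat\Theta^\top X_{\cdot j}.
$$
Its scalar product with $\theta$ has the form $\langle c,X_{\cdot j}\rangle$, where $c$ is $\mathcal F'$-measurable and $\|c\|\le M/\sqrt d$. Take for $F$ the functions $\sqrt d\langle U_j,\theta\rangle$, $\sqrt d\langle U_{j'},\theta\rangle$ and their product. Lemma 3 gives $\nu_0F^2\prec1$, and $\nu F^2\prec1$ because it is a conditional expectation. By (6),
$$
d\operatorname{Cov}(\langle U_j,\theta\rangle,\langle U_{j'},\theta\rangle\mid\mathcal F)=\mathcal O(\sqrt{\lambda\zeta}).
$$

The other off-diagonal entries of $\operatorname{Cov}(U\theta\mid\mathcal F)$ vanish, and its diagonal entries are $\prec1/d$. Therefore
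$$
\zeta\le C/d+C_\tau d^\tau\lambda\zeta .
$$
Taking $\tau<\delta$ gives $\zeta\le C/d$. Repeating Step 2 with the single column $j$ gives (4). $\square$

**The posterior equations.** From now on $s_j=1$ and nothing is revealed, so a scheme is a submatrix $S=I\times J$. We write $S\setminus i$ for the removal of a row and $S/j$ for the removal of a column. Set
$$
h^S(\theta)=\mathbb E[DU\theta\mid X_S],\qquad g^S(\theta,x)=\mathbb E[\ell_{DU\theta}(x)\mid X_S,x].
$$
Let $p^S$ be the conditional density of a new row with respect to $\gamma$, restricted to the columns in $J$. Let $f_i^S$ be the posterior density of $\theta_i$ with respect to $G_\varepsilon$. Lemmas 2 and 4 and Bayes' formula give
$$
g^S=\exp\big(\langle h^S,x\rangle-\tfrac12\|h^S\|^2\big)+\mathcal O(d^{-1/2}),\tag{7}
$$
$$
p^S=1+\varepsilon(\mathsf Eg^S-1),\qquad f_i^S=\frac{g^{S\setminus i}(\cdot,X_i)}{p^{S\setminus i}(X_i)},\tag{8}
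$$
and, for $j\in J$,
$$
\sqrt d\,h_j^S=\frac{\varepsilon}{\sqrt d}\sum_{i\in I}X_{ij}\,\mathsf Kf_i^{S/j}-\frac{\varepsilon^2}{d}\sum_{i\in I}\big(\mathsf Kf_i^{S/j}\big)\,\mathsf E\big[f_i^{S/j}\sqrt d\,h_j^S\big]+\mathcal O(d^{-1/2}).\tag{9}
$$
To obtain (9), note that the vector $u=(dI_d+\hat\Theta^\top\hat\Theta)^{-1}\hat\Theta^\top X_{\cdot j}$ solves $du=\hat\Theta^\top(X_{\cdot j}-\hat\Theta u)$, and that the rows of $\hat\Theta$ are $\varepsilon\int\theta f_i^{S/j}dG$. Hence $\langle u,\theta\rangle$ satisfies (9) with no error, and (4) allows us to replace it by $h_j^S$ on both sides.

Consider formal series in the symbols $\varphi_\rho t_{T_1}\cdots t_{T_q}$, graded by the total number of edges. By (3), products, $\mathsf E$ and $\mathsf K$ act on these symbols without reference to $G$. The operator $\mathsf E$ preserves the degree, and $\mathsf K$ raises it by one.

Without their error terms, (7)–(9) therefore determine formal series for $h,g,p,f$, degree by degree. The constant term is $0$ for $h$ and $1$ for the others. The coefficients are polynomials in $X_S$ (and in $x$, for $g$ and $p$), and **they do not depend on $G$**. We write $[\,\cdot\,]_r$ for the truncation at degree $r$, evaluated at $G$ and $\theta$. A symbol of degree $r$ has absolute value at most $M^{2r}$.

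**Lemma 5.** *Fix $r\ge0$ and put $\eta_r=\lambda^{(r+1)/2}+d^{-1/2}$. For each of $\sqrt d\,h_j^S$, $g^S$ and $f_i^S$, the coefficients of degree $r$ are $\prec\lambda^{r/2}$, and the function differs from its truncation at degree $r$ by $\mathcal O(\eta_r)$.*

*Proof.* Suppose that the $c_i$ are functions of $X_{S/j}$. Factoring out $\|c\|$ and applying Lemma 3 shows that the map
$$
(c_i)_i\mapsto\frac{\varepsilon}{\sqrt d}\sum_ic_iX_{ij}\tag{10}
$$
multiplies bounds of either kind by $\sqrt\lambda$. The second sum in (9) is at most $\lambda$ times an average. Since $f_i\prec1$ and $\sqrt d\,h_j\prec1$, this proves the claim for $h$ when $r=0$.

Suppose that the claim holds for $h$ up to degree $r$, for all $S$. Each vector coefficient $c$ of $h$ of degree $q\le r$ satisfies $\|c\|\prec\lambda^{q/2}$ and $\langle c,x\rangle\prec\lambda^{q/2}$. Such bounds are preserved by products and by $\mathsf E$. This gives the coefficient bounds for $g$, $p$ and $f$ up to degree $r$.

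For the errors, let $z=\langle h,x\rangle-\|h\|^2/2$, and define $\bar z$ in the same way from $[h]_r$. Then
$$
z-\bar z=\mathcal O(\eta_r),\qquad \bar z\prec\sqrt\lambda,\qquad e^{|z|}\prec1 .
$$
The Taylor remainder $|z|^{r+1}e^{|z|}$ is thus $\mathcal O(\eta_r)$, and
$$
e^z=\sum_{l\le r}\bar z^{\,l}/l!+\mathcal O(\eta_r).
$$
The sum differs from $[g]_r$ by finitely many terms of degree larger than $r$, each $\prec\lambda^{(r+1)/2}$. This proves the claim for $g$. The claim for $f$ follows from $1/p\prec1$ and the identity
$$
p\,(f-[f]_r)=(g-[g]_r)-[f]_r(p-[p]_r)+([g]_r-[f]_r[p]_r).
$$

Finally, substitute $[f]_r$ and $[h]_r$ in the right side of (9). By (10), the coefficients and the errors gain a factor $\sqrt\lambda$ in the first sum. They gain a factor $\lambda$ in the second, where the discarded terms are $\prec\lambda^{1+(r+1)/2}$. This is the claim for $h$ at degree $r+1$. $\square$

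**End of the proof.** Let $S$ consist of the first $i$ rows and all columns, and put $\pi^S=\mathsf E[g^S]_{v-1}$. This function of $(X_S,x)$ involves only trees with at most $v$ vertices, so it is the same for $G$ and $G'$. Apply Lemma 5 with a fixed $r\ge\max(v,1/\delta)$, so that $\eta_r\le2d^{-1/2}$. Bounding the terms of degrees $v$ to $r$ by their coefficients gives
$$
\|\mathsf Eg^S-\pi^S\|_{L^2}^2\le C(\lambda^v+d^{\delta/2-1}).
$$

Set $q^S=\max\{1/2,\ 1+\varepsilon(\pi^S-1)\}$. Taking the maximum changes the second argument by at most $\varepsilon|\pi^S-1|\mathbf 1_{|\pi^S-1|>1/2}$. This is $\prec\varepsilon/d$, because $\pi^S-1\prec d^{-\delta/2}$.

Let $\mathbb M$ be the law under which each row, given the previous ones, has density proportional to $q^S$ with respect to $\gamma$. From $\ln y\le y-1$,
$$
\mathrm{KL}\Big(p^S\,\Big\|\,\frac{q^S}{\int q^Sd\gamma}\Big)\le\int\frac{(p^S-q^S)^2}{q^S}\,d\gamma\le2\int(p^S-q^S)^2d\gamma .
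$$
The chain rule now yields
$$
\mathrm{KL}(\mathbb Q_G\|\mathbb M)\le Cn\varepsilon^2(\lambda^v+d^{\delta/2-1})\le C\Big(\frac{N^{v+1}}{d^v}+d^{-\delta/2}\Big).
$$
The same bound holds for $G'$, with the same $\mathbb M$. Lemma 1, Pinsker's inequality and the triangle inequality complete the proof. $\square$

### 5.2. Proof of Theorem 3

For each rooted tree $\sigma$ with at most $v/2$ vertices, let $m_\sigma=\int\theta\,\varphi_\sigma\,dG$, so that $\mathsf K\varphi_\sigma(\theta)=\langle m_\sigma,\theta\rangle$. Let $\Pi$ be the orthogonal projection on the span of these vectors. By (2), their number, and hence the rank of $\Pi$, is at most $\omega^{v/2}$.

Every tree $T$ with at most $v$ vertices has a centroid, that is, a vertex whose removal leaves components with at most $v/2$ vertices. Let $\rho_T$ be $T$ rooted at a centroid. All the functions $\varphi_\sigma$ and $\varphi_{\rho_T}$ are products of the linear forms above, so they depend only on $\Pi\theta$.

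Consider the coordinates of the functions $\varphi_\sigma(\theta)\Pi\theta$ in the range of $\Pi$, together with the functions $\varphi_{\rho_T}$. These are at most $\omega^v+u_v$ continuous real functions. By Carathéodory's theorem, some probability measure $G'$ on the projected ball, with at most
$$
\omega^v+u_v+1\le2\omega^v
$$
atoms, gives them the same integrals as $G$.

By induction on the size of $\sigma$, the functions $\varphi_\sigma$ and the vectors $m_\sigma$ built from $G'$ coincide with those built from $G$. The same is then true of the $\varphi_{\rho_T}$. Hence $t_T(G')=\int\varphi_{\rho_T}dG'=t_T(G)$. $\square$

### 5.3. Proof of Theorem 4

Let $\mathcal C$ be the Borel set of interior shapes at which the estimator of $\Gamma$ converges under $\bar{\mathbb P}_G$. It contains every interior shape at which the estimator is consistent.

Fix $w$. If $(w,\Gamma)$ and $(w,\Gamma')$ lie in $\mathcal C$ and have the same $\mathbf t_v$, Theorem 2 forces $\Gamma'$ to be a relabelling of $\Gamma$. So the section of $\mathcal C$ at $w$ meets each fibre of the polynomial map $\Gamma\mapsto\mathbf t_v(w,\Gamma)$ in a finite set.

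Outside a null set, this map has locally constant rank, at most $u_v<k(k+1)/2$. In suitable local coordinates it is therefore a projection with fibres of positive dimension. By Fubini's theorem the section is null, and so is $\mathcal C$. For the second claim, apply the same argument to $(w,\Gamma)\mapsto\mathbf t_v(w,\Gamma)$. $\square$

## 6. Proof of Theorems 5 and 6

### 6.1. Proof of Theorem 5

For independent $Z,W\sim\gamma$, we have $\mathbb E(\theta+Z+\mathrm iW)^{\otimes l}=\theta^{\otimes l}$. Every vertex of $T$ has positive degree. Hence integrating out the observation at a vertex $a$ replaces $X_a+\mathrm iW_a$ by $\theta_a\sim G$ and produces a factor $\varepsilon$. This proves unbiasedness.

Among all pairs of index tuples, the proportion sharing exactly $r$ indices is at most $Cn^{-r}$. By Cauchy–Schwarz,
$$
\operatorname{Var}(\hat t_T)\le C\varepsilon^{-2v}\sum_{\emptyset\ne I\subset\{1,\dots,v\}}n^{-|I|}\,\mathbb E\Big[\mathbb E\big[H_T(X_1,\dots,X_v)\mid(X_a)_{a\in I}\big]^2\Big].
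$$
The inner expectation is $\varepsilon^{v-|I|}$ times an average of expressions in which only the vertices in $I$ carry Gaussian vectors.

Fix all the $\theta_a$ and expand the second moment of such an expression by Wick's formula. There are boundedly many terms. In each of them, the edges of two copies of $T$ are joined into open paths and closed loops. An open path contributes a scalar product of two $\theta$'s, which is at most $M^2$ in absolute value. A closed loop contributes at most $d$.

Each loop uses at least two edges, and each of its edges has both ends in $I$. Since $T$ is a tree, the two copies contain at most $2(|I|-1)$ such edges. The second moment is therefore at most $Cd^{|I|-1}$, and
$$
\operatorname{Var}(\hat t_T)\le C\sum_{r=1}^v\frac{d^{r-1}}{N^r}.
$$
The largest term of this geometric sum is the first or the last. $\square$

### 6.2. Proof of Theorem 6

Identify functions on the atoms with vectors in $\mathbb R^k$, and put $W=\operatorname{diag}(w)$. Then $\mathsf K=\Gamma W$. The vectors $\varphi_\rho$ are polynomials in $(w,\Gamma)$, defined for every symmetric $\Gamma$. The set $\mathcal S_k$ has nonempty interior in the affine space $\{\sum_aw_a=1,\ \Gamma=\Gamma^\top\}$. So a polynomial that is nonzero somewhere on this space is nonzero almost everywhere on $\mathcal S_k$.

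List the rooted trees as $\rho_1,\rho_2,\dots$ in order of nondecreasing size.

**Lemma 6.** *For almost every shape, the matrix $F=(\varphi_{\rho_i}(a))_{i,a\le k}$ is invertible.*

*Proof.* We use the triangularity argument for homomorphism counts (Lovász, 2012). A similar construction proves the independence of elementary weights for Runge–Kutta methods (Butcher, 2008).

Let $L_{ab}$ be the number of children of the root of $\rho_a$ whose subtree is $\rho_b$. The matrix $L$ is strictly lower triangular. Take $w_a\propto z^a$, $\Gamma_{aa}=0$, and $\Gamma_{ab}=\Gamma_{ba}=L_{ab}/w_b$ for $a>b$. Then $\Gamma W\to L$ as $z\downarrow0$. Since $F$ is a polynomial in $\mathsf K$, it suffices to prove invertibility for $\mathsf K=L$.

In that case, by induction, $\varphi_{\rho_i}(a)$ counts the maps from $\rho_i$ to $\rho_a$ that send the root to the root and children to children. Sorting these maps by their image gives $F=PQ$. Here $P_{ib}$ counts the surjective such maps from $\rho_i$ to $\rho_b$, and $Q_{ba}$ counts the subtrees of $\rho_a$ that contain the root and are isomorphic to $\rho_b$. Both matrices are triangular with positive diagonal. $\square$

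**Proof of (a).** We use simultaneous diagonalization, as in Hsu and Kakade (2013). For almost every shape, $F$ and $W$ are invertible and $\Lambda=\operatorname{diag}(\mathsf K1)$ has distinct diagonal entries. The trees $\rho_1,\dots,\rho_k$ have at most $s$ vertices. By (3), the entries of
$$
B_0=FWF^\top,\qquad B_1=FW\Lambda F^\top,\qquad B_2=FW\Gamma WF^\top
$$
are moments of trees with at most $2s$ vertices.

Let $(w',\Gamma')\in\mathcal S_k$ have the same $\mathbf t_{2s}$. Since $B_0$ is invertible, so are the corresponding matrices $F'$ and $W'$. Then
$$
F\Lambda F^{-1}=B_1B_0^{-1}=F'\Lambda'F'^{-1}.
$$
The eigenvalues are simple, and the first rows of $F$ and $F'$ consist of ones. So $F'=F$ after relabelling. Now $B_0$ gives $w'=w$, and $B_2$ gives $\Gamma'=\Gamma$.

**Proof of (b).** By (a), we may assume that $k$ is large. We will build from small trees a map $y$ that sends the atoms to generic points of $\mathbb R^m$, and then decompose a moment tensor of $y$. Genericity needs an argument, because the symmetry of $\Gamma$ imposes relations among the vectors $\mathsf K\varphi_\rho$.

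*Step 1: the map $y$.* Put $s=\lceil\sqrt{\ln k}\,\rceil$, $b=\lceil\sqrt s\,\rceil$ and $m=\lfloor a_s/4\rfloor$. Let $\mathcal R$ be the set of rooted trees with at most $s$ vertices in which every vertex has fewer than $b$ leaves among its children.

A tree with $s$ vertices that is not in $\mathcal R$ is obtained by attaching $b$ leaves to one vertex of a smaller tree. There are at most $s\,a_{s-b}=o(a_s)$ such trees, by Lemma 7. We can therefore choose distinct trees $\sigma_1,\dots,\sigma_{2m}\in\mathcal R$ with exactly $s$ vertices. With coordinatewise products, set
$$
\psi=(\mathsf K1)^b,\qquad y_q=\mathsf K\varphi_{\sigma_q}+\psi\,\mathsf K\varphi_{\sigma_{m+q}}\in\mathbb R^k,\qquad q\le m .
$$

*Step 2: for almost every $w$, the map $\Gamma\mapsto(y_1,\dots,y_m)$ from symmetric matrices to $\mathbb R^{km}$ is onto.*

The vectors $\varphi_\rho$ and $\psi\varphi_\rho$, for $\rho\in\mathcal R$, come from distinct rooted trees with at most $s+b$ vertices. Indeed, the trees of the second family have at least $b$ leaves attached to the root. Also $A_{s+b}\le\omega^{s+b}\le k$. By Lemma 6, for almost every $w$ there is a $\Gamma$ at which all these vectors are linearly independent. Fix such a pair.

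Let $E=\operatorname{span}\{\varphi_\rho:\rho\in\mathcal R\}$, viewed in $L^2(w)$. A vector $c$ orthogonal to both $E^\perp$ and $\psi E^\perp$ satisfies $c\in E$ and $\psi c\in E$. By the independence, $c=0$. Hence
$$
E^\perp+\psi E^\perp=\mathbb R^k.\tag{11}
$$

Take arbitrary $e_1,\dots,e_{2m}\in E^\perp$. Let $\Delta_0$ be the linear map that sends $\varphi_{\sigma_q}$ to $e_q$, and that vanishes on $E^\perp$ and on the other $\varphi_\rho$, $\rho\in\mathcal R$. The operator $\Delta_0+\Delta_0^*$ is self-adjoint on $L^2(w)$ and agrees with $\Delta_0$ on $E$. The self-adjoint operators on $L^2(w)$ are exactly the matrices $\Gamma W$ with $\Gamma$ symmetric. So we may add $\Delta_0+\Delta_0^*$ to $\mathsf K$ by changing $\Gamma$.

The subtrees hanging from the children of the root of a tree in $\mathcal R$ belong to $\mathcal R$ and have fewer than $s$ vertices. By induction, the change therefore leaves every $\varphi_\rho$, $\rho\in\mathcal R$, unchanged. It also leaves $\psi$ unchanged. It adds $e_q+\psi e_{m+q}$ to $y_q$, and by (11) these increments are arbitrary.

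*Step 3: tensor decomposition.* Let $l\ge3$ be the least integer with $\binom{m+l}{l}>k(m+1)$. We have $\binom{m+l}{l}\ge(m/l)^l$ and $\ln m=(1+o(1))\,s\ln\omega$. It follows that
$$
l\le(1+o(1))\frac{\ln k}{s\ln\omega}.
$$
Write $y(a)=(y_1(a),\dots,y_m(a))$. By (3), the entries of
$$
\mathcal T=\sum_{a\le k}w_a\,(1,y(a))^{\otimes l}
$$
are sums of moments of trees with at most
$$
v(k):=1+l(s+b)\le(1+o(1))\frac{\ln k}{\ln\omega}
$$
vertices.

Let $P$ be the polynomial of Lemma 9. Uniqueness of a decomposition is unaffected by rescaling $w$, so we may assume that $P$ does not vanish identically on $\{\sum_aw_a=1\}$. By Step 2, the polynomial $P(w,y(w,\Gamma))$ is not identically zero. Hence $\mathcal T$ has a unique decomposition with at most $k$ terms for almost every shape.

Any shape in $\mathcal S_k$ with the same $\mathbf t_{v(k)}$ provides a decomposition $\mathcal T=\sum_aw'_a(1,y'(a))^{\otimes l}$. Its terms must be the same, up to order. The first entry of each term is its weight, so $w'=w$ up to relabelling. $\square$

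## Appendix A. Results used in the proofs

**Lemma 7** (Otter, 1948; Flajolet and Sedgewick, 2009, Section VII.5). *There is $c>0$ such that $a_s\sim c\,\omega^ss^{-3/2}$. Moreover, $\sum_{s\ge1}a_s\omega^{-s}=1$.*

**Lemma 8.** *Let $y$ be a bounded random vector and $Y_t=\sqrt t\,y+Z$, where $Z\sim\gamma$ is independent of $y$. Then*
$$
\mathrm{KL}\big(\mathcal L(Y_1)\,\|\,\mathcal N(\mathbb Ey,I)\big)=\frac12\int_0^1(1-t)\,\mathbb E\|\operatorname{Cov}(y\mid Y_t)\|_F^2\,dt .
$$

Indeed, let $\mathcal I(t)$ be the mutual information between $y$ and $Y_t$. Then $\mathcal I'(t)=\frac12\mathbb E\operatorname{tr}\operatorname{Cov}(y\mid Y_t)$ (Guo, Shamai and Verdú, 2005) and $\mathcal I''(t)=-\frac12\mathbb E\|\operatorname{Cov}(y\mid Y_t)\|_F^2$ (Payaró and Palomar, 2009). The left side equals $\mathcal I'(0)-\mathcal I(1)$, so the lemma is Taylor's formula.

**Lemma 9** (Chiantini, Ottaviani and Vannieuwenhoven, 2017, Theorem 1.1). *Let $l\ge3$, $k\ge10$ and $k(m+1)<\binom{m+l}{l}$. A general symmetric tensor of order $l$ and rank $k$ on $\mathbb C^{m+1}$ has a unique decomposition. In particular, there is a nonzero polynomial $P$ on $\mathbb C^k\times(\mathbb C^m)^k$ such that, whenever $P(w,y)\ne0$, the tensor $\sum_{a\le k}w_a(1,y(a))^{\otimes l}$ has no other expression, up to order, as a sum of at most $k$ symmetric tensors of rank one.*

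The condition $k\ge10$ excludes the three exceptional cases of the cited theorem.
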